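# Minimizing Random Quadratic Functions at the Edge of Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how likely a random instance of
$$z^*=\inf_{v\in\mathbb R^n}\ \langle v,Av\rangle+n\langle v,\mathrm{diag}(d)v\rangle+n\langle b,v\rangle$$
is to have a finite value. Hayashi and Yoshida tested their constant-time algorithm with the entries of $A$ and $b$ uniform on $[-1,1]$ and those of $d$ uniform on $[0,1]$. We prove that such an instance is bounded below with probability $(\kappa+o(1))n^{-1/6}$ for a constant $\kappa>0$, and that it lies at a phase transition. If $\Pr[d_i\le t]=t^\alpha$, the probability is $1-\Theta(n^{1-\alpha})$ for $\alpha>1$ and $\exp(-\Theta(n^{2(1-\alpha)/(2-\alpha)}))$ for $\alpha<1$, with explicit leading constants. At the transition, conditioned on boundedness, $z^*/n^2+\frac1{12}\log n$ has an atomless limit law. Estimating $z^*$ within $\epsilon n^2$ then requires $\Omega(n)$ queries for small $\epsilon$. We match this bound by solving a constant-size subproblem that carries two logarithmic correction terms.

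## 1 Introduction

Sampling can estimate the optimal value of a large quadratic problem without reading most of its coefficients. For $A\in\mathbb R^{n\times n}$ and $d,b\in\mathbb R^n$, let
$$z^*=\inf_{v\in\mathbb R^n}p_{n,A,d,b}(v),\qquad p_{n,A,d,b}(v)=\langle v,Av\rangle+n\langle v,\mathrm{diag}(d)v\rangle+n\langle b,v\rangle .\tag{1}$$
Hayashi and Yoshida [9] estimate $z^*$ by drawing a random sequence $S$ of $k$ indices and rescaling the minimum of $p_{k,A|_S,d|_S,b|_S}$. For bounded coefficients and $k$ independent of $n$, their error bound is $O(\epsilon K^2n^2)$, where $K$ bounds the entries of the minimizers of both problems. Levi and Yoshida [12] replaced $K$ by a normalized Euclidean norm, using polylogarithmically many indices.

Both guarantees presuppose that the two minimizers exist. The sample does not inherit this property from the input. A remark after Theorem 4.2 of [9] appeals to the positive definiteness of the principal submatrix $A|_S+n\,\mathrm{diag}(d|_S)$, but the matrix of the sampled problem is $A|_S+k\,\mathrm{diag}(d|_S)$.

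We therefore ask: *how likely is a random instance of (1) to have a minimum, and can the minimum be estimated when it exists?* The question is most delicate for the very distribution used in the numerical simulation of [9].

**Our contributions:** In a *random instance with exponent* $\alpha>0$, all coefficients are independent, and their laws do not depend on $n$:

- The $A_{ij}$ are identically distributed in $[-L,L]$, with mean $0$ and variance $2\sigma^2>0$.
- The $b_i$ are identically distributed in $[-L,L]$, with $\mathbf E b_i^2=4\beta>0$.
- $\Pr[d_i\le t]=t^\alpha$ for $t\in[0,1]$.

The test distribution of [9] has $\alpha=1$, $\sigma^2=1/6$, and $\beta=1/12$. Let $P_n=\Pr[z^*>-\infty]$. Theorem 4.1 gives constants $\kappa_\alpha\in(0,\infty)$ such that
$$P_n=\begin{cases}1-(\kappa_\alpha+o(1))\,n^{1-\alpha}&(\alpha>1),\\[2pt] (\kappa_1+o(1))\,n^{-\sigma^2}&(\alpha=1),\\[2pt] \exp\bigl(-(\kappa_\alpha+o(1))\,n^{2(1-\alpha)/(2-\alpha)}\bigr)&(\alpha<1).\end{cases}$$

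The critical exponent has the following intuition. When $\alpha=1$, the numbers $nd_i$ have spacings of order one, like the entries of $A$. Eliminating the variable with the $j$-th smallest $d_i$ lowers the bottom of the spectrum by about $\sigma^2/j$. Convexity therefore requires every $nd_i$ to exceed roughly $\sigma^2\log n$. The difficulty is that this total shift is much larger than the spacings, so the matrix $A$ is not a small perturbation.

The same picture suggests an algorithm for $\alpha=1$. It keeps the variables with the smallest $d_i$ and replaces all the others by their average effect.

> **Algorithm 1**
>
> **Input:** Integers $k\le n$, query access to $A,d,b$, and the parameters $\sigma^2,\beta$.
>
> 1. Let $S$ list the indices of the $k$ smallest entries of $d$, in increasing order of $d_i$.
> 2. Set $M=A|_S+n\,\mathrm{diag}(d|_S)-\sigma^2\log(n/k)\,I$.
> 3. Return $z_k=n^2\Bigl(\inf_{u\in\mathbb R^k}\{\langle u,Mu\rangle+\langle b|_S,u\rangle\}-\beta\log(n/k)\Bigr)$.

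The algorithm uses $O(n+k^3)$ arithmetic operations and reads only $k^2$ entries of $A$. Conditioned on $z^*>-\infty$, Theorem 5.2 shows that $k=O(\epsilon^{-2-\eta})$ gives error $\epsilon n^2$ with any fixed confidence, for any fixed $\eta>0$. It also shows that $o(n)$ queries do not suffice when $\epsilon$ is small.

On these instances $|z^*|$ is about $\beta n^2\log n$, while the minimizer has entries of order $n$. The error bounds of [9] and [12] are thus of order at least $\epsilon n^4$ and $\epsilon n^3$, respectively. Moreover, even when the input has a minimum, the algorithm of [9] returns a finite value with limiting probability only $(\kappa_1+o_k(1))k^{-\sigma^2}$.

**Related work:** Random submatrices have been used to test positive semidefiniteness [2, 16] and to estimate eigenvalues within $\epsilon n$ [19]. Such accuracy does not decide convexity in our critical case, where the smallest eigenvalue has order $\log n$.

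Dean and Majumdar [8] computed the probability $\exp(-\Theta(n^2))$ that a Gaussian symmetric matrix is positive definite. Mergny and Majumdar [14] studied stability after a deterministic diagonal is added, and McKenna [13] proved large deviation principles for such deformations. Lee and Schnelli [11] studied extreme eigenvalues with a random diagonal. In these works the diagonal and the random matrix have comparable norms, whereas in (1) their norms have orders $n$ and $\sqrt n$.

The scaling in (1) is the critical scaling of the Rosenzweig–Porter model [18]. See [10] for bulk correlations at this scale, and [6, 23] for results on eigenvectors. Random quadratic programs over the simplex, where a minimum always exists, are studied in [5]. We are not aware of earlier asymptotics for $P_n$.

The idea of subtracting a logarithmically divergent constant after a change of variables comes from the construction of singular Hamiltonians, notably by Nelson [15] and by Allez and Chouk [1]. We develop an elementary version for (1) and use no results from those papers.

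**Organization:** Section 2 collects the tools that we cite. Section 3 proves that the critical problem converges once two logarithmic terms are added. Section 4 computes $P_n$ in the three regimes. Section 5 analyzes Algorithm 1 and proves the query lower bound.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and set $1/0=\infty$. Logarithms are natural. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\cdot|_S$ the restriction to the indices in $S$. The constant $C$ may change from line to line.

### 2.1 Quadratic Functions and Symmetric Matrices

Put
$$W=(A+A^\top)/2,\qquad H=W+n\,\mathrm{diag}(d).$$
The entries $W_{ij}$ with $i\le j$ are independent, centered, and bounded by $L$. Their variance is $\sigma^2$ off the diagonal and $2\sigma^2$ on it. We use $W$ for a matrix of this kind in any dimension. Substituting $v=nu$ in (1) gives
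$$z^*/n^2=\inf_u\ \langle u,Hu\rangle+\langle b,u\rangle .$$
Since $\det H$ is a nonzero polynomial in $d$, the event $B_n=\{H\succ0\}$ agrees almost surely with $\{z^*>-\infty\}$. Hence $P_n=\Pr[B_n]$.

### 2.2 Random Matrices

**Lemma 2.1** (Talagrand [20]). *Let $f$ be a convex $\ell$-Lipschitz function of independent random variables in $[-L,L]$, and let $m$ be a median of $f$. Then $\Pr[|f-m|\ge t]\le4\exp(-t^2/(16L^2\ell^2))$.*

**Lemma 2.2** (Chevet's inequality). *Let $X$ have independent centered entries in $[-L,L]$, and let $D,D'$ be fixed diagonal matrices. With probability at least $1-4e^{-t^2}$,*
$$\|DXD'\|\le CL\bigl(\|D\|_F\|D'\|+\|D\|\,\|D'\|_F+t\|D\|\,\|D'\|\bigr),$$
*where $C$ is universal. The same holds for $X=W$.*

The bound on the expectation is [21, Theorem 8.7.1], and it passes to $W$ by the triangle inequality. The tail bound then follows from Lemma 2.1.

**Lemma 2.3** (Special case of the edge universality theorem of [4]). *Let $W$ have dimension $m$, let $\widetilde W$ be the centered Gaussian symmetric matrix with the same covariances, and let $Y$ be a fixed symmetric matrix. For $t\ge1$ and a universal $C$,*
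$$\Pr\bigl[|\lambda_{\min}(Y+W)-\mathbf E\lambda_{\min}(Y+\widetilde W)|>CL(m^{1/3}t^{2/3}+t)\bigr]\le me^{-t}.$$

**Lemma 2.4** (Pastur [17]). *Let $N\to\infty$, and let $y=y^{(N)}$ be deterministic vectors with entries in $[0,R]$ such that $\frac1N\sum_i\delta_{y_i}$ converges weakly to a finite measure $\nu\ne0$. Let $\lambda_i$ be the eigenvalues of $\mathrm{diag}(y)+W/\sqrt N$. Then $\frac1N\sum_i\delta_{\lambda_i}$ converges weakly in probability to a measure $\mu$ with the same mass as $\nu$. Its Stieltjes transform $G(z)=\int(x-z)^{-1}\mathrm d\mu(x)$ satisfies*
$$G(z)=\int\frac{\mathrm d\nu(y)}{y-z-\sigma^2G(z)}\qquad(\operatorname{Im}z>0).\tag{2}$$

## 3 Renormalization Theorem and the Comparison of Dimensions

This section compares corrected versions of (1) in different dimensions. Extend $A$ and $b$ to infinite arrays. Independently, let $0=g_1<g_2<\cdots$ have independent exponential increments of mean one, and write $\omega=(A,b,g)$.

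We encode the linear term by an extra index $0$, setting $W_{00}=0$ and $W_{0j}=W_{j0}=b_j/2$. Let $V_n$ be the space of sequences $u=(u_0,u_1,\dots)$ that vanish beyond index $n$, with standard basis $e_0,\dots,e_n$. Let $\Sigma_n$ be the diagonal matrix with $\beta$ at index $0$, with $\sigma^2$ at indices $1,\dots,n$, and with zeros elsewhere. For $c>0$ and $s\in\mathbb R$, define
$$Q_n^c(u)=\sum_{i,j=0}^nW_{ij}u_iu_j+c\sum_{j=1}^ng_ju_j^2+(\log n)\langle u,\Sigma_nu\rangle,$$
$$\Lambda_n^c=\min_{u\in V_n,\ u_0=0,\ \|u\|=1}Q_n^c(u),\qquad \Phi_n^c(s)=\inf_{u\in V_n,\ u_0=1}\Bigl\{Q_n^c(u)+s\sum_{j=1}^nu_j^2\Bigr\}.$$

Fix $0<\theta<\rho<1/2$. Call $c$ *$n$-admissible* if $|c-1|\le n^{-\rho}/2$. Such a $c$ is also $k$-admissible for every $k\le n$. A sequence $(c_n)$ is *admissible* if $c_n$ is $n$-admissible for all large $n$.

**Theorem 3.1.** *For almost every $\omega$, the following statements hold.*

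1. *There is $\Lambda\in\mathbb R$ such that $\Lambda_n^{c_n}\to\Lambda$ for every admissible sequence.*
2. *There is a strictly increasing function $\Phi:(-\Lambda,\infty)\to\mathbb R$ such that $\Phi_n^{c_n}(s)\to\Phi(s)$ for every $s>-\Lambda$ and every admissible sequence.*
3. *For each $s>-\Lambda$ there is $K=K(\omega,s)$ with the following property. If $n\ge k\ge K$ and $c$ is $n$-admissible, then $\Phi_n^c(s)$ and $\Phi_k^c(s)$ are finite, and*
$$|\Phi_n^c(s)-\Phi_k^c(s)|\le Kk^{-\theta},\qquad K^{-1}\le\max_{j\ge1}|u^*_j|\le\|u^*\|\le K,$$
*where $u^*$ is the minimizer defining $\Phi_n^c(s)$.*

The limits do not depend on $\theta$ or $\rho$, because $c_n=1$ is always admissible. In the rest of this section, $c$ is $n$-admissible and is omitted from the notation. Constants may depend on $\omega$, but not on $k$, $n$, $c$, or $u$.

We first complete one square per row. For $j\ge2$, let $r_j=(W_{j0},\dots,W_{j,j-1},0,\dots)$. These vectors are independent, and $\mathbf E\,r_jr_j^\top=\Sigma_{j-1}$.

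**Lemma 3.2.** *For $1\le k\le n$, we have $Q_n=Q_k+T_{k,n}+R_{k,n}$, where*
$$T_{k,n}(u)=\sum_{j=k+1}^ncg_j\Bigl(u_j+\frac{\langle r_j,u\rangle}{cg_j}\Bigr)^2,$$
$$R_{k,n}(u)=\sum_{j=k+1}^n\Bigl[(W_{jj}+\sigma^2\log j)u_j^2+\Bigl(\log\frac j{j-1}-\frac1{cg_j}\Bigr)\langle u,\Sigma_{j-1}u\rangle-\frac{\langle u,(r_jr_j^\top-\Sigma_{j-1})u\rangle}{cg_j}\Bigr].$$

*Proof.* By definition,
$$Q_j(u)-Q_{j-1}(u)=cg_ju_j^2+2u_j\langle r_j,u\rangle+(W_{jj}+\sigma^2\log j)u_j^2+\log\tfrac j{j-1}\,\langle u,\Sigma_{j-1}u\rangle .$$
Complete the square in the first two terms and sum over $j$. ∎

The remainder is small in a weighted norm. Put $a=1/4+\rho/2\in(1/4,1/2)$ and
$$\|u\|_*^2=u_0^2+\sum_{j\ge1}j^{2a}u_j^2 .$$

**Lemma 3.3.** *Almost surely, for all $1\le k\le n$ and $u\in V_n$,*
$$|R_{k,n}(u)|\le Ck^{-\theta}\|u\|_*^2,\qquad \sum_{j\ge2}j^{2a-2}\langle r_j,u\rangle^2\le C\|u\|^2 .$$

*Proof.* By the law of the iterated logarithm, almost surely $|g_j-j|\le Cj^{1-\rho}$ and $g_j\ge j/C$ for all $j\ge2$.

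The first term of $R_{k,n}$ contributes at most $\sup_{j>k}(L+\sigma^2\log j)j^{-2a}\|u\|_*^2\le Ck^{-\theta}\|u\|_*^2$ in absolute value.

For $j\le n$ we have $|c-1|\le j^{-\rho}/2$, and hence $|\log\frac j{j-1}-\frac1{cg_j}|\le Cj^{-1-\rho}$. Thus the second term contributes at most $Ck^{-\rho}\|u\|^2$.

For the third term, condition on $g$. Set $J=\mathrm{diag}(1,1^{-a},2^{-a},\dots)$ and
$$X_j=g_j^{-1}J(r_jr_j^\top-\Sigma_{j-1})J .$$
These matrices are independent and centered, do not involve $c$, and satisfy
$$\|X_j\|_F\le 2L^2g_j^{-1}\Bigl(1+\sum_{1\le i<j}i^{-2a}\Bigr)\le Cj^{-2a},$$
where $C$ depends on $\omega$ only through $g$. Since $4a-2\theta>1$, the martingale $\sum_{j=2}^m j^\theta X_j$ is bounded in mean square in the Frobenius norm. By Doob's inequality it is almost surely bounded. Summation by parts gives $\|\sum_{k<j\le n}X_j\|_F\le Ck^{-\theta}$. As $\|J^{-1}u\|=\|u\|_*$ and $c\ge1/2$, the first inequality follows.

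For the second inequality, let $m$ be a power of two, and consider the matrix with rows $r_j$ for $m<j\le2m$. Its column $0$ has norm at most $L\sqrt m$, and its other entries are independent and centered. Lemma 2.2 with $t=\sqrt m$ and the Borel–Cantelli lemma show that its norm is at most $C\sqrt m$ for all such $m$. This block therefore contributes at most $Cm^{2a-1}\|u\|^2$. These bounds are summable over powers of two because $a<1/2$. ∎

The completed squares control the weighted norm.

**Lemma 3.4.** *Almost surely there is $C_0>0$ such that, for all $n$ and $u\in V_n$,*
$$\mathcal E_n(u):=Q_n(u)+C_0\|u\|^2\ge\|u\|_*^2 .$$

*Proof.* Write $u_j$ as the difference of $u_j+\langle r_j,u\rangle/(cg_j)$ and $\langle r_j,u\rangle/(cg_j)$. Using $cg_j\ge j/C$ and Lemma 3.3, we obtain, for $1\le m\le n$,
$$\sum_{j=m+1}^nj^{2a}u_j^2\le Cm^{2a-1}T_{m,n}(u)+C\|u\|^2 .$$
Fix $m$ so large that the coefficient of $T_{m,n}$ is at most $1/2$ and $|R_{m,n}(u)|\le\|u\|_*^2$. Then $T_{m,n}(u)\ge2\|u\|_*^2-C\|u\|^2$. Also $Q_m(u)\ge-C\|u\|^2$, since $m$ is fixed. Lemma 3.2 proves the claim for $n\ge m$. Increasing $C_0$ covers the finitely many smaller dimensions. ∎

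We can now move vectors between dimensions in either direction.

**Lemma 3.5.** *Almost surely there is $k_0$ with the following property. Let $n\ge k\ge k_0$, and let $(p,q)$ be $(n,k)$ or $(k,n)$. For every $u\in V_p$ there is $u'\in V_q$ that agrees with $u$ at the indices $0,\dots,k$ and satisfies*
$$Q_q(u')\le Q_p(u)+Ck^{-\theta}\mathcal E_p(u),\qquad \bigl|\|u'\|^2-\|u\|^2\bigr|\le Ck^{-\theta}\mathcal E_p(u).$$

*Proof.* If $p=n$, let $u'$ be the truncation of $u$. The first bound follows from $T_{k,n}\ge0$ and Lemmas 3.2–3.4. The second follows from $\sum_{j>k}u_j^2\le k^{-2a}\|u\|_*^2$.

If $p=k$, extend $u$ recursively by $u'_j=-\langle r_j,u'\rangle/(cg_j)$ for $k<j\le n$. This is well defined because $r_j$ is supported below index $j$. Now $T_{k,n}(u')=0$, so
$$Q_n(u')\le Q_k(u)+Ck^{-\theta}\mathcal E_n(u'),\qquad 0\le\|u'\|^2-\|u\|^2\le k^{-2a}\mathcal E_n(u').$$
Together these give $\mathcal E_n(u')\le\mathcal E_k(u)+Ck^{-\theta}\mathcal E_n(u')$. For large $k_0$ we conclude that $\mathcal E_n(u')\le2\mathcal E_k(u)$, and both claims follow. ∎

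*Proof of Theorem 3.1.* Lemma 3.4 gives $\Lambda_n\ge-C_0$. Extending $e_1$ from $V_{k_0}$ by Lemma 3.5 gives $\Lambda_n\le C$ for $n\ge k_0$. Thus the unit minimizers defining $\Lambda_n$ have bounded $\mathcal E_n$. Applying Lemma 3.5 to these minimizers in both directions yields
$$|\Lambda_n^c-\Lambda_k^c|\le Ck^{-\theta}\qquad(n\ge k\ge k_0).$$
Hence $\Lambda_n^1$ converges to some $\Lambda$. For fixed $k$, the number $\Lambda_k^c$ is continuous in $c$. Taking $c=c_n$ and letting first $n$ and then $k$ tend to infinity proves part 1.

Fix $s>-\Lambda$, let constants depend on $s$, and put $F_n(u)=Q_n(u)+s(\|u\|^2-u_0^2)$ on $V_n$. Part 1 holds for every admissible sequence, so $s+\Lambda_n^c\ge(s+\Lambda)/2$ for all large $n$ and all $n$-admissible $c$. For these $n$ the minimizer $u^*$ exists, and
$$\mathcal E_n(u)\le CF_n(u)\quad\text{whenever }u_0=0 .$$
We also have $|F_n|\le C\mathcal E_n$ on all of $V_n$. Therefore the associated symmetric bilinear form satisfies $|F_n(u,v)|\le C\sqrt{\mathcal E_n(u)\mathcal E_n(v)}$.

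Extending $e_0$ from $V_{k_0}$ gives $h\in V_n$ with $h_0=1$ and $\mathcal E_n(h)\le C$. Write $u^*=h+v$, where $v_0=0$. Stationarity gives $F_n(v)=-F_n(h,v)$, so $\mathcal E_n(v)\le C\sqrt{\mathcal E_n(v)}$. It follows that
$$\|u^*\|^2\le\mathcal E_n(u^*)\le C.$$
Applying Lemma 3.5 to the minimizers in dimensions $n$ and $k$ now gives $|\Phi_n^c(s)-\Phi_k^c(s)|\le Ck^{-\theta}$ for all large $k\le n$. Convergence to a finite limit $\Phi(s)$ follows as in part 1.

By Lemma 3.5, the truncation $u'$ of $u^*$ to $V_k$ satisfies $F_k(u')\le C_1$, with $C_1$ independent of $k$ and $n$. On the other hand, $F_k(e_0)=\beta\log k$. Fix $k\ge k_0$ with $\beta\log k>C_1+1$. The function $F_k$ is continuous at $e_0$, uniformly in $c\in[1/2,3/2]$. Hence there is $\eta>0$ such that $\max_{1\le j\le k}|u^*_j|\ge\eta$ for all large $n$. This completes part 3.

Finally, for $-\Lambda<s'<s$, using $u^*$ as a trial vector gives $\Phi_n^1(s')\le\Phi_n^1(s)-(s-s')\eta^2$. Thus $\Phi$ is strictly increasing. ∎

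## 4 Probability of Having a Minimum

We now establish the three asymptotic formulas.

**Theorem 4.1.** *For a random instance with exponent $\alpha$, the following hold as $n\to\infty$. In each case $0<\kappa_\alpha<\infty$.*

1. *If $\alpha=1$, then $n^{\sigma^2}P_n\to\kappa_1=\mathbf Ee^\Lambda$, with $\Lambda$ as in Theorem 3.1.*
2. *If $\alpha>1$, then $n^{\alpha-1}(1-P_n)\to\kappa_\alpha=\mathbf E\bigl(\frac{\alpha\sigma^2}{\alpha-1}-A_{11}\bigr)_+^\alpha$.*
3. *If $\alpha<1$, and $\zeta$ denotes an exponential random variable of mean one, then*
$$-\frac{\log P_n}{n^{2(1-\alpha)/(2-\alpha)}}\to\kappa_\alpha=\inf_{w>0}\ \sup_{\gamma>0}\Bigl\{\mathbf E\Bigl(w+\frac\gamma\zeta\Bigr)^\alpha-\frac{\gamma w}{\sigma^2}\Bigr\}.$$

### 4.1 The Critical Case

Let $\alpha=1$. Relabel the indices so that the numbers $x_j=nd_j$ increase. The relabeled pair $(A,b)$ has its original law and is independent of the sorted values.

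The minimum $t=x_1$ has density $(1-t/n)^{n-1}$ on $[0,n]$. Given $t$, the other values are the order statistics of $n-1$ uniform points in $[t,n]$. We can therefore generate the sorted instance from independent $t$ and $\omega$ by setting
$$x_j=t+c_ng_j,\qquad c_n=\frac{n-t}{g_{n+1}} .$$
Write $t=\sigma^2\log n+s$. The definitions give
$$\lambda_{\min}(H)=s+\Lambda_n^{c_n},\qquad \frac{z^*}{n^2}=\Phi_n^{c_n}(s)-\beta\log n,\qquad\frac{z_k}{n^2}=\Phi_k^{c_n}(s)-\beta\log n .\tag{3}$$
For almost every $\omega$ and every fixed $s$, the sequence $(c_n)$ is admissible by the law of the iterated logarithm.

Since $B_n$ is rare, almost sure convergence is not enough. We must also exclude the possibility that atypical values of $\omega$ dominate its probability.

**Lemma 4.2.** *Let $y_j=ng_j/g_{n+1}$ for $j\in[n]$. Then*
$$\mathbf E\exp\bigl(2\lambda_{\min}(W|_{[n]}+\mathrm{diag}(y))\bigr)\le Cn^{-2\sigma^2}$$
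*for a deterministic constant $C$.*

*Proof.* Put $Z=\max_j(y_j-j)_+j^{-2/3}$. The event $y_j>j+r$ means that at most $j-2$ of $n-1$ uniform points in $[0,n]$ lie below $j+r$. By the Chernoff bound, its probability is at most $\exp(-r^2/(2(j+r)))$. Hence, for $z\ge1$,
$$\Pr[Z>z]\le\sum_{j\ge1}e^{-zj^{1/3}/4}\le Ce^{-z/4}.$$
In particular, $\mathbf Ee^{Z/8}\le C$.

Condition on $y$. Let $\mu_j$ be the smallest eigenvalue of the leading $j\times j$ block. Then $L\ge\mu_1\ge\mu_2\ge\cdots$. Let $\phi$ be a unit eigenvector for $\mu_{j-1}$, and put $\xi=\sum_{i=1}^{j-1}W_{ji}\phi_i$. Given the leading block of size $j-1$, we have $\mathbf E\xi^2=\sigma^2$ and $\mathbf E\xi^4\le3L^4$.

Suppose that $\mu_{j-1}\ge-\sqrt j$, and set $\Delta=\max\{y_j,j\}+L+\sqrt j$. Then $y_j+W_{jj}\le\mu_{j-1}+\Delta$. Restricting to the span of $\phi$ and $e_j$ gives
$$\mu_j\le\mu_{j-1}+\lambda_{\min}\begin{pmatrix}0&\xi\\ \xi&\Delta\end{pmatrix}=\mu_{j-1}-D,\qquad D=\frac{\sqrt{\Delta^2+4\xi^2}-\Delta}2\ge0 .$$
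We have $\xi^2/\Delta-\xi^4/\Delta^3\le D\le\xi^2/\Delta$. Using $e^{-2D}\le1-2D+2D^2$ and $1/\Delta\ge1/j-(\Delta-j)/j^2$, we bound the conditional expectation of $e^{-2D}$ by
$$1-\frac{2\sigma^2}\Delta+\frac C{j^2}\le q_j:=\exp\Bigl(-\frac{2\sigma^2}j+\frac{2\sigma^2Z}{j^{4/3}}+\frac C{j^{3/2}}\Bigr).$$

If instead $\mu_{j-1}<-\sqrt j$, then $e^{2\mu_j}\le e^{-2\sqrt j}$. Consequently,
$$\mathbf E[e^{2\mu_j}\mid y]\le q_j\,\mathbf E[e^{2\mu_{j-1}}\mid y]+e^{-2\sqrt j}.$$
Fix $j_0$ such that $2\sigma^2\sum_{j>j_0}j^{-4/3}\le1/8$. For $j_0\le j\le n$ we have $\prod_{i=j+1}^nq_i\le C(j/n)^{2\sigma^2}e^{Z/8}$. Iterating from $j_0$ yields
$$\mathbf E[e^{2\mu_n}\mid y]\le Cn^{-2\sigma^2}e^{Z/8}\Bigl(j_0^{2\sigma^2}e^{2L}+\sum_{j>j_0}j^{2\sigma^2}e^{-2\sqrt j}\Bigr).$$
Taking expectations proves the lemma for $n\ge j_0$. For smaller $n$, use $\mu_n\le L$. ∎

The measure $n^{\sigma^2}\Pr[\,\cdot\cap B_n]$ on pairs $(\omega,s)$ has the following density with respect to $\Pr(\mathrm d\omega)\,\mathrm ds$:
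$$f_n(\omega,s)=n^{\sigma^2}(1-t/n)^{n-1}\,\mathbf 1[0\le t<n]\,\mathbf 1[s+\Lambda_n^{c_n}>0].$$

**Lemma 4.3.** *The function $f(\omega,s)=e^{-s}\mathbf 1[s>-\Lambda]$ is integrable, and $f_n\to f$ in $L^1$.*

*Proof.* Theorem 3.1 gives convergence almost everywhere. We have $f_n\le e^{1-s}$, so the convergence holds in $L^1$ on each set $\{|s|\le M\}$.

For $t\ge0$ we have $H\preceq tI+W|_{[n]}+\mathrm{diag}(y)$. By Lemma 4.2 and Markov's inequality, the probability of $B_n$ given $t$ is at most $Ce^{2t}n^{-2\sigma^2}=Ce^{2s}$. Hence $\mathbf E_\omega f_n(\omega,s)\le Ce^{-|s|}$ for all $s$. Fatou's lemma gives the same bound for $f$. Letting $M\to\infty$ finishes the proof. ∎

Integrating gives
$$n^{\sigma^2}P_n\to\mathbf E\int_{-\Lambda}^\infty e^{-s}\mathrm ds=\mathbf Ee^\Lambda\in(0,\infty),$$
which is part 1 of Theorem 4.1. Lemma 4.3 also shows that the law of $(\omega,s)$ given $B_n$ converges in total variation to the probability measure $\mathbb P_*$ with density $f/\kappa_1$.

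### 4.2 The Case $\alpha>1$

Here a failure of convexity is typically caused by a single index.

*Proof of Theorem 4.1, part 2.* Let $x_i=nd_i$, now unsorted, and let $\tau=\mathbf E[1/d_1]=\alpha/(\alpha-1)$. Set $h=n^\eta$, where $0<2\alpha\eta<\alpha-1$, and call $i$ *low* if $x_i\le h$. The probability of two or more low indices is at most $n^2(h/n)^{2\alpha}=o(n^{1-\alpha})$.

Condition on the set $I$ of indices that are not low, and suppose that $|I|\ge n-1$. The variables $1/x_j$ for $j\in I$ are independent and lie in $[0,1/h]$, and the sum of their means tends to $\tau$. Fix $\delta>0$. By Bernstein's inequality, with probability $1-e^{-\Omega(h)}$,
$$\sum_{j\in I}\frac1{x_j}\le2\tau,\qquad\text{and}\qquad\Bigl|\sum_{j\in I}\frac{W_{ij}^2}{x_j}-\sigma^2\tau\Bigr|\le\delta\quad\text{if } i\notin I.$$
Let $X=\mathrm{diag}(x|_I)$. Apply Lemma 2.2 with $D=D'=X^{-1/2}$ and $t=\sqrt h$. Outside another event of probability $4e^{-h}$, it gives
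$$(1-Ch^{-1/2})X\preceq H|_I\preceq(1+Ch^{-1/2})X .$$

Suppose that all these bounds hold and $n$ is large. If no index is low, then $H\succ0$. If $i$ is the only low index, let $r=(W_{ij})_{j\in I}$. By the Schur complement criterion, $H\succ0$ fails exactly when $x_i+A_{ii}\le\langle r,(H|_I)^{-1}r\rangle$. The right side lies within $2\delta$ of $\sigma^2\tau$.

For fixed $q\in\mathbb R$ and large $n$, the probability that $i$ is the only low index and $x_i+A_{ii}\le q$ equals
$$\bigl(1-(h/n)^\alpha\bigr)^{n-1}n^{-\alpha}\,\mathbf E(q-A_{11})_+^\alpha .$$
The first factor tends to one. Sum over $i$, take $q=\sigma^2\tau\pm2\delta$, and let $n\to\infty$ and then $\delta\to0$. The limit is positive because $\mathbf EA_{11}=0$. ∎

### 4.3 The Case $\alpha<1$

In this regime, convexity requires a change in the density of many small entries of $d$. Call a measure $\nu$ on $[0,\infty)$ *stable* if
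$$\sigma^2\int\frac{\mathrm d\nu(y)}{(y-w)_+}\le w\quad\text{for some }w\ge0.\tag{4}$$
The next two lemmas relate this condition to positive definiteness. The first uses a standard Gaussian comparison (see [7]), and the second uses subordination in the manner of Biane [3].

**Lemma 4.4.** *Fix $M$ and let $N\to\infty$. Uniformly over $m\le MN$ and real numbers $y_1,\dots,y_m>w$, with probability $1-o(1)$,*
$$\lambda_{\min}\Bigl(\mathrm{diag}(y)+\frac W{\sqrt N}\Bigr)\ge w-\frac{\sigma^2}N\sum_i\frac1{y_i-w}-o(1).$$

*Proof.* Let $Y=\mathrm{diag}(y)$, and let $\xi$ be a standard Gaussian vector. For unit vectors $u,v$,
$$\mathbf E\bigl(\langle u,\widetilde Wu\rangle-\langle v,\widetilde Wv\rangle\bigr)^2=4\sigma^2(1-\langle u,v\rangle^2)\le4\sigma^2\|u-v\|^2 .$$
The Sudakov–Fernique inequality says that larger increments give a larger expected supremum. It remains valid when the same deterministic function is added to both processes [22]. Hence
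$$\mathbf E\lambda_{\min}\Bigl(Y+\frac{\widetilde W}{\sqrt N}\Bigr)\ge\mathbf E\min_{\|u\|=1}\Bigl\{w+\langle u,(Y-wI)u\rangle+\frac{2\sigma\langle\xi,u\rangle}{\sqrt N}\Bigr\}\ge w-\frac{\sigma^2}N\sum_i\frac1{y_i-w}.$$
The last step drops the constraint on $u$. Now apply Lemma 2.3 to $\sqrt N\,Y$ with $t=2\log N$. ∎

**Lemma 4.5.** *Let $\mathcal M$ be the set of measures on $[0,R]$ of mass at most $M$, with the weak topology. If $\nu\in\mathcal M$ is not stable, then there are a neighborhood $U\subseteq\mathcal M$ of $\nu$ and $\eta>0$ such that*
$$\Pr[\mathrm{diag}(y)+W/\sqrt N\succ0]\le4e^{-\eta N^2}$$
*for all large $N$ and all deterministic $y$ with $\frac1N\sum_i\delta_{y_i}\in U$.*

*Proof.* The zero measure is stable, so $\nu\ne0$. We first show that the measure $\mu$ of Lemma 2.4 gives positive mass to $(-\infty,0)$.

Suppose that it does not. Then $\psi(z)=z+\sigma^2G(z)$ is analytic off $[0,\infty)$. It maps $(-\infty,0)$ increasingly onto $(-\infty,w)$, where $w=\sigma^2G(0^-)\in(0,\infty]$. Taking imaginary parts in (2) gives
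$$\int\frac{\mathrm d\nu(y)}{|y-\psi(z)|^2}=\frac{\operatorname{Im}G(z)}{\operatorname{Im}\psi(z)}\le\sigma^{-2}\qquad(\operatorname{Im}z>0).$$
By Fatou's lemma, $\int(y-r)^{-2}\mathrm d\nu(y)\le\sigma^{-2}$ for every $r<w$. Integrating over bounded intervals of $r$ shows that $\nu([0,w))=0$, and in particular $w\le R$. Equation (2) therefore extends to real $z<0$. Letting $z\uparrow0$ and using monotone convergence gives equality in (4), a contradiction.

Let $F=\frac1N\sum_i(-\lambda_i)_+$, where the $\lambda_i$ are the eigenvalues of $\mathrm{diag}(y)+W/\sqrt N$. Put $\delta=\frac12\int\min\{1,(-x)_+\}\,\mathrm d\mu(x)>0$. By Lemma 2.4, $\Pr[F>\delta]\to1$ along every sequence with $N\to\infty$ and $\frac1N\sum_i\delta_{y_i}\to\nu$. Hence there is a neighborhood $U$ on which every median of $F$ is at least $\delta$ for all large $N$.

As the trace of a convex function, $F$ is convex in the entries of $A$. It is $(\sqrt M/N)$-Lipschitz by the Hoffman–Wielandt inequality. Positive definiteness forces $F=0$, so Lemma 2.1 gives the claim. ∎

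*Proof of Theorem 4.1, part 3.* Put $N=n^{2(1-\alpha)/(2-\alpha)}=o(n)$, $y_i=nd_i/\sqrt N$, and $Y=\mathrm{diag}(y)$. Then $H/\sqrt N=Y+W/\sqrt N$. Each $y_i$ has law $(N/n)\nu_0$ restricted to $[0,n/\sqrt N]$, where $\mathrm d\nu_0=\alpha y^{\alpha-1}\mathrm dy$. Define
$$\Psi(w,\gamma)=\int_0^\infty\bigl(1-e^{-\gamma/(y-w)_+}\bigr)\mathrm d\nu_0(y)-\frac{\gamma w}{\sigma^2}.$$
The integrand equals $\Pr[y<w+\gamma/\zeta]$, so $\kappa_\alpha=\inf_w\sup_\gamma\Psi(w,\gamma)$.

This constant is finite because $\Psi(w,\gamma)\le w^\alpha+\Gamma(1-\alpha)\gamma^\alpha-\gamma w/\sigma^2$. It is positive because $\sup_\gamma\Psi(w,\gamma)\ge\max\{w^\alpha,\ \Gamma(1-\alpha)-w/\sigma^2\}$.

*Lower bound on $P_n$.* Fix $w>0$. For $\gamma>0$, put
$$\phi(y)=e^{-\gamma/(y-w)_+},\qquad m(\gamma)=\int_w^\infty\frac{\phi(y)}{y-w}\,\mathrm d\nu_0(y).$$
The function $m$ is continuous and strictly decreasing from $\infty$ to $0$. Let $m(\gamma_0)=w/\sigma^2$. Fix $\gamma>\gamma_0$, and choose $\delta\in(0,1)$ with $\sigma^2m(\gamma)<(1-\delta)^2w$.

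Reweight the law of each $y_i$ by $\phi/\mathbf E\phi(y_1)$. Under the new law all $y_i$ exceed $w$. By Chebyshev's inequality,
$$\frac1N\sum_ih(y_i)\to\int h\phi\,\mathrm d\nu_0\quad\text{in probability whenever}\quad\int(|h|+h^2)\phi\,\mathrm d\nu_0<\infty.\tag{5}$$
We claim that $H\succ0$ with probability $1-o(1)$ under this law. Let $\Pi$ project onto the indices with $y_i\le R$. By (5), there are $O(N)$ such indices with probability $1-o(1)$. Write
$$Y+\frac W{\sqrt N}=\Bigl[(1-\delta)Y+\frac{\Pi W\Pi}{\sqrt N}\Bigr]+\Bigl[\delta Y+\frac{W-\Pi W\Pi}{\sqrt N}\Bigr].$$
The first bracket is positive definite with probability $1-o(1)$. This follows from (5) and Lemma 4.4, applied on the range of $\Pi$ to $(1-\delta)y$ and $(1-\delta)w$. For the second bracket, (5) and Lemma 2.2 with $t=N^{1/4}$ give, with probability $1-o(1)$,
$$\frac{\|Y^{-1/2}(W-\Pi W\Pi)Y^{-1/2}\|}{\sqrt N}\le\frac{2\|(I-\Pi)Y^{-1/2}WY^{-1/2}\|}{\sqrt N}\le C\bigl(R^{(\alpha-1)/2}+R^{-1/2}\bigr)+o(1).$$
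Here $C$ does not depend on $R$. For a large fixed $R$ the bound is less than $\delta$, which proves the claim.

On the set where all $y_i>w$, the likelihood ratio of the original law to the new one is $(\mathbf E\phi(y_1))^n\exp(\gamma\sum_i(y_i-w)^{-1})$. We also have $n\log\mathbf E\phi(y_1)=-N\int(1-\phi)\,\mathrm d\nu_0+o(N)$. By (5) and the claim,
$$\limsup_n\frac{-\log P_n}N\le\int(1-\phi)\,\mathrm d\nu_0-\gamma m(\gamma).$$
As $\gamma\downarrow\gamma_0$, the right side tends to $\Psi(w,\gamma_0)\le\sup_\gamma\Psi(w,\gamma)$. Taking the infimum over $w$ bounds the left side by $\kappa_\alpha$.

*Upper bound on $P_n$.* Fix $0<\kappa<\kappa_\alpha$, and let $\Psi_R$ be $\Psi$ with the integral restricted to $[0,R]$. For large $R$,
$$\sup_{\gamma>0}\Psi_R(w,\gamma)>\kappa\quad\text{for all }w\ge0.\tag{6}$$
Indeed, choose $w_1$ with $w_1^\alpha>\kappa$. If $w,R\ge w_1$, let $\gamma\to0$. For $w\in[0,w_1]$, use compactness, the continuity of $\Psi_R$ in $w$, and $\Psi_R\uparrow\Psi$.

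Let $\nu_n=\frac1N\sum_{y_i\le R}\delta_{y_i}$ and $M=\kappa+2R^\alpha$. The Chernoff bound gives $\Pr[\nu_n\notin\mathcal M]\le e^{-\kappa N}$. Since $\mathcal M$ is compact, it suffices to give each $\nu\in\mathcal M$ a neighborhood $U$ such that $\Pr[\nu_n\in U,\ H\succ0]\le e^{-\kappa N}$ for large $n$.

If $\nu$ is not stable, condition on $y$ and apply Lemma 4.5 to the principal submatrix on $\{i:y_i\le R\}$.

If $\nu$ satisfies (4) with the value $w$, use (6) to choose $\gamma$ with $\Psi_R(w,\gamma)>\kappa$. For large $K$, the continuous function $h(y)=\min\{K,\gamma/(y-w)_+\}$ satisfies
$$\int h\,\mathrm d\nu\le\frac{\gamma w}{\sigma^2}<q-\kappa,\qquad\text{where }q=\int_0^R(1-e^{-h})\,\mathrm d\nu_0 .$$
Take $U=\{\nu':\int h\,\mathrm d\nu'<q-\kappa\}$. For large $n$ we have $\mathbf E\exp(-N\int h\,\mathrm d\nu_n)=(1-qN/n)^n\le e^{-qN}$. Markov's inequality gives $\Pr[\nu_n\in U]\le e^{-\kappa N}$.

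Thus $P_n=O(e^{-\kappa N})$ for every $\kappa<\kappa_\alpha$. ∎

## 5 Analysis of Algorithm 1

Throughout this section $\alpha=1$, and $x_1<\dots<x_n$ are the sorted values of $nd_i$. We first show that a sublinear part of the input is asymptotically independent of the subproblem chosen by Algorithm 1, even after conditioning on $B_n$.

Let $D_k=(A|_S,d|_S,b|_S)$, with $S$ as in the algorithm. Thus $D_k$ records these coefficients but not their original indices. Let $X_m=(A|_{[m]},d|_{[m]},b|_{[m]})$ in the original, unsorted labeling. Let $\pi_{n,m}$ be the law of an $m$-dimensional random instance in which the $d_i$ are instead uniform on $[\sigma^2(\log n)/n,\,1]$.

**Lemma 5.1.** *Fix $k$ and let $m=o(n)$. Given $B_n$, the law of $(D_k,X_m)$ is within total variation distance $o(1)$ of $\mathrm{Law}(D_k\mid B_n)\otimes\pi_{n,m}$.*

*Proof.* For $\ell\ge k$, consider the event
$$B'=\{|s|\le M,\ \ s+\Lambda_\ell^{c_n}>0,\ \ x_\ell-x_1\le M'\}.$$
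It is determined by $D_\ell$, since $c_ng_j=x_j-x_1$. By Lemma 4.3 and bounded convergence,
$$n^{\sigma^2}\Pr[B'\triangle B_n]\to\mathbf E\int e^{-s}\,\Bigl|\mathbf 1[|s|\le M,\ s>-\Lambda_\ell^1,\ g_\ell\le M']-\mathbf 1[s>-\Lambda]\Bigr|\,\mathrm ds .$$
Given $\eta>0$, we can make this limit smaller than $\eta\kappa_1$ by choosing first $M$, then $\ell$, and then $M'$ large. For large $n$, the laws conditioned on $B'$ and on $B_n$ are then within total variation distance $\Pr[B'\triangle B_n]/P_n\le\eta$.

Now condition only on $D_\ell$, with a value belonging to $B'$. The positions of the $\ell$ smallest entries of $d$ are uniformly random, so they avoid $[m]$ with probability at least $1-\ell m/n$. In that case the coefficients of $X_m$ are independent. Those from $A$ and $b$ have their original laws, and each $nd_i$ is uniform on $[x_\ell,n]$.

Since $|x_\ell-\sigma^2\log n|\le M+M'$, the conditional law of $X_m$ is within $O(m/n)=o(1)$ of $\pi_{n,m}$, uniformly on $B'$. As $D_k$ is a function of $D_\ell$, the distance in the statement is at most $2\eta+o(1)$. Finally, $\eta$ was arbitrary. ∎

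We can now describe the optimal value and the cost of estimating it.

**Theorem 5.2.** *Let $\alpha=1$, and condition the random instance on $z^*>-\infty$. Let $v^*$ be its minimizer.*

1. *The variable $z^*/n^2+\beta\log n$ converges in distribution to a real random variable without atoms. Both $\|v^*\|_\infty/n$ and $\|v^*\|/n$ are bounded away from $0$ and $\infty$ in probability.*
2. *For every $\theta\in(0,1/2)$ and $\delta>0$ there is a constant $K$ such that, for all $n\ge k\ge K$, Algorithm 1 satisfies*
$$|z_k-z^*|\le Kk^{-\theta}n^2$$
*with probability at least $1-\delta$.*
3. *For every $\delta>0$ there is $\epsilon>0$ with the following property. Any adaptive randomized algorithm that queries $o(n)$ coefficients outputs $z$ with $|z-z^*|\le\epsilon n^2$ with probability at most $\delta+o(1)$.*
4. *For a fixed sample size $k$, the probability that the algorithm of [9] returns a finite value tends to $P_k$ as $n\to\infty$.*

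*Proof.* Recall that the conditional law of $(\omega,s)$ converges in total variation to $\mathbb P_*$, which is concentrated on $\{s>-\Lambda\}$. By (3) and Theorem 3.1, $z^*/n^2+\beta\log n$ converges in distribution to $\Phi(s)$ under $\mathbb P_*$. Given $\omega$, the variable $s$ has a density and $\Phi$ is strictly increasing. Hence the limit has no atoms.

Let $E_K$ be the set of $(\omega,s)$ for which the conclusions of part 3 of Theorem 3.1 hold with the constant $K$ and with $c=c_n$, for all $n\ge k\ge K$. These sets increase to a set of full $\mathbb P_*$-measure. Choose $K$ so large that $\mathbb P_*(E_K)\ge1-\delta/2$ and the total variation distance is at most $\delta/2$ for all $n\ge K$. Then (3) proves part 2. The bounds on $v^*$ in part 1 follow because $v^*=n(u_1^*,\dots,u_n^*)$ up to relabeling.

For part 3, consider an algorithm making $q=o(n)$ queries, which involve at most $m=2q$ indices. The conditional law and $z^*$ are invariant under permutations of the indices. We may therefore run the algorithm on a uniformly relabeled input, revealing the permutation only as needed. The successive new indices then form a uniformly random sequence of distinct indices, independent of the input. Using invariance again, we may assume that they are $1,2,\dots$. Thus the output $z$ is a function of $X_m$ and independent random bits.

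By part 1, we can choose $\epsilon>0$, independently of the algorithm, such that
$$\sup_{r\in\mathbb R}\Pr\bigl[|z^*-r|\le3\epsilon n^2\mid B_n\bigr]\le\delta/3+o(1).$$
By part 2, we can fix $k$ with $\Pr[|z_k-z^*|>\epsilon n^2\mid B_n]\le\delta/3$ for all $n\ge k$. Since $z_k$ is a function of $D_k$, Lemma 5.1 gives
$$\begin{aligned}\Pr\bigl[|z-z^*|\le\epsilon n^2\mid B_n\bigr]&\le\Pr\bigl[|z-z_k|\le2\epsilon n^2\mid B_n\bigr]+\delta/3\\ &\le\sup_r\Pr\bigl[|r-z_k|\le2\epsilon n^2\mid B_n\bigr]+\delta/3+o(1)\\ &\le\sup_r\Pr\bigl[|r-z^*|\le3\epsilon n^2\mid B_n\bigr]+2\delta/3+o(1)\ \le\ \delta+o(1).\end{aligned}$$

For part 4, the $k$ sampled indices are distinct with probability $1-o(1)$. In that case the sampled coefficients have the conditional law of $X_k$. By Lemma 5.1 this law is within $o(1)$ of $\pi_{n,k}$, which converges in total variation to the law of an unconditioned random instance of dimension $k$. That instance has a finite value with probability $P_k$. ∎

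For the test distribution of [9], Theorems 4.1 and 5.2 show that a minimum exists with probability $(\kappa_1+o(1))n^{-1/6}$. When it exists, it equals $-\frac1{12}n^2\log n$ plus a fluctuation of order $n^2$. Resolving this fluctuation to a small constant accuracy takes $\Theta(n)$ queries, of which only constantly many need to go to $A$ and $b$. We do not have a closed form for $\kappa_1$.
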